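# The Exact Convergence Threshold and Critical Exponents of Approximate Message Passing with Non-Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak, Lu and Opper showed that approximate message passing (AMP) with non-separable nonlinearities converges geometrically if it starts at a state-evolution fixed point and the de Almeida–Thouless (AT) constant is below one. We give a necessary and sufficient condition for convergence that covers Lipschitz nonlinearities and non-stationary starts. For smooth and for piecewise affine nonlinearities we find the rate up to constant factors. On the AT line this yields a hierarchy of polynomial rates, indexed by the size of a Jordan block. For regularized multi-class classification, we show that a restarted AMP initialized at zero comes arbitrarily close to the AT rate.

## I. Introduction

High-dimensional random optimization problems are often studied through an AMP algorithm designed to solve them. State evolution describes the iterates, and one must then prove that they converge. Bolthausen [2] did so for the Sherrington–Kirkpatrick model, on and below the AT line, by iterating a scalar convex map. The method was adapted to M-estimation in [3], and general starting points were studied for the spin glass in [4].

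In multi-class problems [5] this map acts on matrices. Çakmak, Lu and Opper [1, Theorem 1] bound the distance between the $t$-th iterate and later ones by $C\rho_{\rm AT}^{t/2}$, for an explicit spectral radius $\rho_{\rm AT}$. They require two derivatives and an exactly stationary start, which is built from the unknown signal. Montanari and Zhou [6] obtain convergence of a stationary matrix-valued AMP from a Lyapunov inequality (see also [7]). These conditions are sufficient. They do not identify the full region of convergence or the rate on its boundary.

Theorem 1 settles both questions, and it does not need a stationary start. On the AT line the dynamics converges unless it has what we call a linear mode. Squared distances then decay like $t^{-2^{1-\nu}}$ for smooth nonlinearities and like $t^{-2(2/3)^{\nu-1}}$ for piecewise affine ones, where $\nu$ is the size of a Jordan block. The case $\nu>1$ has no scalar counterpart. The theorem also corrects two statements of [1] (Remark 1). For strongly convex problems, Theorem 2 needs neither the signal nor the convergence of state evolution.

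Our guide is the theory of critical branching processes, where the exponents $2^{1-\nu}$ appear in Foster and Ney [8] and the infinite-variance exponents in Slack [9]. We prove a version in which survival probabilities are replaced by non-commuting matrices. As in [1], the dimension tends to infinity first. Numbers of iterations that grow with the dimension, studied in [10]–[12], are not treated here.

*Organization.* Section II states and proves the main theorem. Section III treats convex optimization, Section IV gives solvable examples, and Section V concludes. The appendices prove the intermediate results.

### A. Notations

The ratio $\alpha=n/d$ and the integers $K,K_0$ are fixed. For matrices with $m\in\{n,d\}$ rows, $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/m$ and $|\mathbf a|^2=\operatorname{tr}\langle\mathbf a,\mathbf a\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $P_E$ is the orthogonal projection onto $E$, and matrix inequalities refer to the positive semi-definite order.

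As in [1], $A=\mathcal O(a_d)$ means $\|A\|_{L^p}\le C_pa_d$ for every $p$. Positive constants $c,C$ may change from line to line and do not depend on $d$ or on time indices. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Analysis of the Convergence Threshold

Let $\mathbf X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. The signal is represented by $\mathbf r_0\in\mathbb R^{d\times K_0}$ with $\langle\mathbf r_0,\mathbf r_0\rangle=I$. The observations $\mathbf y$ depend on $\mathbf X$ only through $\mathbf g_0=\mathbf X\mathbf r_0$. The rows of $(\mathbf y,\mathbf g_0)$ are i.i.d. copies of a fixed random vector $Z=(Y,G_0)$.

The dynamics of [1] is

$$
\boldsymbol\gamma^{(t)}=\mathbf X\boldsymbol\omega^{(t)}-\mathbf f^{(t-1)},\qquad
\mathbf f^{(t)}=f(\boldsymbol\gamma^{(t)};\mathbf y),\qquad
\boldsymbol\omega^{(t+1)}=\mathbf X^\top\mathbf f^{(t)}-\alpha\boldsymbol\omega^{(t)}\mathcal Q_t. \tag{1}
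$$

Here $f(\cdot;y):\mathbb R^{1\times K}\to\mathbb R^{1\times K}$ acts on rows, with Jacobian $[f']_{kl}=\partial f_l/\partial\gamma_k$. The start is $\mathbf f^{(0)}=0$ and $\boldsymbol\omega^{(1)}=\mathbf r_0\mathcal B_1+\mathbf u\sqrt{\mathcal C_1}$, where $\mathbf u$ is an independent standard Gaussian matrix.

**Definition 1 (State evolution).** Let $(\Psi_t)$ be a centred Gaussian process in $\mathbb R^{1\times K}$, independent of $Z$. The vector $\Psi_1$ has covariance $\mathcal C_1$ and is independent of the later ones. With $\Gamma_t=G_0\mathcal B_t+\Psi_t$ and $\mathcal Q_t=\mathbb Ef'(\Gamma_t;Y)$, set

$$
\mathcal B_{t+1}=\alpha\mathbb E[G_0^\top f(\Gamma_t;Y)]-\alpha\mathcal B_t\mathcal Q_t,\qquad
\mathbb E[\Psi_{t+1}^\top\Psi_{s+1}]=\alpha\mathbb E[f(\Gamma_t;Y)^\top f(\Gamma_s;Y)].
$$

Put $\mathcal C_t=\mathbb E[\Psi_t^\top\Psi_t]$, $\delta(t,s)=\mathbb E\|\Gamma_t-\Gamma_s\|^2$ and $\delta_t=\sup_{s>t}\delta(t,s)$.

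**Assumption 1.** The function $f(\cdot;y)$ is Lipschitz uniformly in $y$, and $f(0;Y)$ has all moments. The recursion for $(\mathcal B_t,\mathcal C_t)$ has a fixed point $(\mathcal B^\star,\mathcal C^\star)$ with $\mathcal C^\star\ne0$ and associated $\Gamma^\star,\mathcal Q^\star$. With $\epsilon_t=\|\mathcal B_t-\mathcal B^\star\|+\|\mathcal C_t-\mathcal C^\star\|$, one of the following holds:

- **(i)** $\epsilon_1=0$, and $f(\cdot;Y)$ is almost surely differentiable at $\Gamma^\star$.
- **(ii)** $\mathcal C_1>0$, $\mathcal C^\star>0$ and $\sum_t\epsilon_t<\infty$.

Case (i) is the stationary start of [1]. Case (ii) allows the uninformed start $\mathcal B_1=0$. In case (ii), if $\mathcal C_t>0$ then $(\Gamma_t,Y)$ and $(\Gamma^\star,Y)$ have equivalent laws, so $\mathcal C_{t+1}>0$. Hence every $\mathcal Q_t$ exists by Rademacher's theorem.

**Proposition 1 (Decoupling).** Under Assumption 1, for fixed $t$ and $s$, both $|\boldsymbol\omega^{(s)}-\boldsymbol\omega^{(t)}|^2$ and $|\boldsymbol\gamma^{(s)}-\boldsymbol\gamma^{(t)}|^2$ equal $\delta(t,s)+\mathcal O(d^{-1/2})$. The constants in the remainder may depend on $t,s$.

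*Proof.* See Appendix D. ∎

Write $\mathcal C^\star=S^\top S$, where $S\in\mathbb R^{r\times K}$ has rank $r$ and pseudo-inverse $S^+$. For a standard Gaussian $G\in\mathbb R^{1\times r}$ independent of $Z$, define

$$
\phi(g)=\sqrt\alpha\,f(G_0\mathcal B^\star+gS;Y)S^+,\qquad J=\phi'(G),\qquad \mathcal L(D)=\mathbb E[J^\top DJ].
$$

The fixed-point equation gives $\mathbb E[\phi(G)^\top\phi(G)]=I$ and $\sqrt\alpha f(G_0\mathcal B^\star+gS;Y)=\phi(g)S$. Thus $D\mapsto S^\top DS$ identifies $\mathcal L$ with a restriction of

$$
D\mapsto\alpha\mathbb E[f'(\Gamma^\star;Y)^\top Df'(\Gamma^\star;Y)],
$$

whose spectral radius is the constant $\rho_{\rm AT}$ of [1]. The spectral radius $\rho$ of $\mathcal L$ therefore satisfies $\rho\le\rho_{\rm AT}$, with equality if $\mathcal C^\star>0$.

By Cauchy–Schwarz, $\ell_t=\|\mathcal L^t(I)\|$ is the operator norm of $\mathcal L^t$. For $\rho>0$, let $\nu$ be the size of the largest Jordan block of $\mathcal L$ with an eigenvalue of modulus $\rho$. Then $\ell_t\asymp t^{\nu-1}\rho^t$.

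**Definition 2.** A function of $(Z,g)$ is *affine (linear) along* a subspace $E\subset\mathbb R^r$ if it is affine (linear) in $gP_E$ for almost every value of $(Z,gP_{E^\perp})$. A *linear mode* is a subspace $E\neq0$ such that $\phi u$ is linear along $E$ for every $u\in E$.

We call $f$ *$1$-regular* if $f'(\cdot;y)$ is Lipschitz uniformly in $y$. We call it *$\frac12$-regular* if each $f(\cdot;y)$ is affine on the cells cut out by a uniformly bounded number of hyperplanes, with Jacobians in a fixed finite set.

A bounded $f$ has no linear mode. The proof below shows that there is also none when $\rho<1$.

**Theorem 1.** Suppose Assumption 1 holds, and let $\kappa=\limsup_t\epsilon_t^{1/t}$.

**(a)** $\delta_t\to0$ if and only if $\rho\le1$ and there is no linear mode. Otherwise $\inf_{t<s}\delta(t,s)>0$.

**(b)** In the convergent case, $\limsup_t\delta_t^{1/t}=\max(\rho,\kappa^2)$.

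Suppose further that $f$ is $\beta$-regular, $\beta\in\{\frac12,1\}$. Then the following hold uniformly over $s>t\ge1$.

**(c)** If $\kappa^2<\rho<1$, then $\delta(t,s)\asymp t^{\nu-1}\rho^t$.

**(d)** If $\kappa<\rho=1$ and there is no linear mode, then $\nu\le r$ and

$$
\delta(t,s)\asymp t^{-\vartheta_\nu},\qquad \vartheta_\nu=\frac1{\beta(1+\beta)^{\nu-1}}.
$$

For a stationary start $\kappa=0$, so the conditions on $\kappa$ are automatic when $\rho>0$.

**Remark 1.** The proof of [1, Theorem 1] diagonalizes the linearized map. Part (c) shows that its bound must in general be multiplied by $t^{(\nu-1)/2}$. It is also stated in [1] that convergence fails whenever $\rho_{\rm AT}\ge1$, which is false at $\rho_{\rm AT}=1$. Example 1 exhibits both effects.

The condition of [6] is $\mathcal L(H)\le H$ for some $H>0$. It makes $\ell_t$ bounded, so on the AT line it applies only when $\nu=1$.

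### A. The Proof of Theorem 1

Let $G,G'$ be jointly Gaussian standard vectors, independent of $Z$, with $\mathbb E[G^\top G']=P$. Put $\mathcal T(P)=\mathbb E[\phi(G)^\top\phi(G')]$. This is the map of [1], [2] in normalized coordinates. For $0\le D\le I$ define

$$
\Phi(D)=\mathcal T(I)-\mathcal T(I-D),\qquad \mathcal R=\mathcal L-\Phi,\qquad D_1=I,\quad D_{t+1}=\Phi(D_t).
$$

The monotonicity of $\Phi$ and the bound $\Phi\le\mathcal L$ are [1, Lemma 1]. We also need a reverse bound and the order of the remainder $\mathcal R$.

**Lemma 1.** Let $0\le D\le I$.

1. The maps $\Phi$ and $\mathcal R$ are monotone and vanish at $0$. Moreover $\Phi(aD)\ge a\Phi(D)$ for $a\in[0,1]$.
2. There is a function $\eta\ge0$ with $\sup\eta<1$ and $\eta(0+)=0$ such that
$$(1-\eta(\|D\|))\,\mathcal L(D)\le\Phi(D)\le\mathcal L(D).$$
3. If $\phi u$ is not affine along $E$, then $u^\top\mathcal R(xP_E)u>0$ for $x\in(0,1]$.
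4. If $f$ is $\beta$-regular, the quantity in part 3 is at least $cx^{1+\beta}$, and $\eta(x)\le Cx^\beta$. Also, for $0\le h\le1-\|D\|$,
$$\|\mathcal R(D+hI)-\mathcal R(D)\|\le Ch(\|D\|+h)^\beta.$$

*Proof.* See Appendix A. ∎

The next lemma reduces every admissible start to the sequence $D_t$.

**Lemma 2.** Put $\bar\epsilon_t=\sup_{s\ge t}\epsilon_s$ and $L_i^2=\ell_i+\sum_{k<i}\ell_k^2\ell_{i-1-k}$. Then $\delta_t\ge c\epsilon_t^2$, and for $0\le j<t<s$,

$$
c\|D_t\|^{1/2}\le\delta(t,s)^{1/2}\le C\Big(\|D_{j+1}\|^{1/2}+\bar\epsilon_t+\sum_{i=0}^{j-1}L_i\,\bar\epsilon_{t-1-i}\Big). \tag{2}
$$

*Proof.* See Appendix B. ∎

By Lemma 1, $D_t$ decreases to a fixed point $D_\infty$ of $\Phi$, and

$$
\prod_{j\le t}\big(1-\eta(\|D_j\|)\big)\,\mathcal L^t(I)\le D_{t+1}\le\mathcal L^t(I). \tag{3}
$$

**Invariant subspaces.** Call $V\subset\mathbb R^r$ *invariant* if $JV\subset V$ almost surely. Since $Ju$ is the gradient of $\phi u$, for $u\in V$ the function $\phi u$ depends on $g$ only through $gP_V$. Hence the compressions of $\mathcal L(D)$, $\Phi(D)$ and $\mathcal R(D)$ to $V$ depend only on $P_VDP_V$.

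Let $W\subsetneq V$ be invariant, with no invariant subspace strictly between them. We call $E=V\cap W^\perp$ a *layer* and put $J_E=P_EJ|_E$. A linear map that preserves the positive semi-definite cone has a positive semi-definite eigenvector for its spectral radius (see, e.g., [13]). So there are nonzero $\sigma,\Lambda\ge0$ on $E$ with

$$
\mathbb E[J_E\sigma J_E^\top]=\rho_E\sigma,\qquad \mathbb E[J_E^\top\Lambda J_E]=\rho_E\Lambda. \tag{4}
$$

The range of $\sigma$ and the kernel of $\Lambda$ are $J_E$-invariant, so both matrices are positive definite on $E$. Also $\rho_E\le\rho$, because $P_V\mathcal L^t(\Lambda)P_V=\rho_E^t\Lambda$. We will use the following fact.

> $(\ast)$ If $\rho_E=1$ and $\phi u$ is affine along $E$ for all $u\in E$, then $E$ is a linear mode.

Indeed, write $\phi(G)u=b_u+GJ_Eu$, where $b_u$ and $J_E$ do not depend on $GP_E$. Then $\|u\|^2=\mathbb Eb_u^2+\mathbb E\|J_Eu\|^2$. Summing over the columns of $\sigma^{1/2}$ and using (4) gives $b_u=0$ on $E$.

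**Part (a).** By (2), first with $j$ fixed and then with $j\to\infty$, it suffices to decide whether $D_\infty=0$.

If $D_\infty=0$, then (3) gives $\|D_t\|^{1/t}\to\rho$, so $\rho\le1$.

If $E$ is a linear mode and a symmetric $P$ vanishes on $E$, then $GP_E$ is independent of $(Z,GP_{E^\perp},G')$. So $\mathcal T(P)$ vanishes on $E$. By induction $D_tu=u$ for all $u\in E$, and $D_\infty\ne0$.

Conversely, suppose $\rho\le1$ and $D_\infty\neq0$. The subspace $W=\ker D_\infty$ is invariant, since $D_\infty\ge c\mathcal L(D_\infty)$. Take a minimal invariant $V\supsetneq W$, with layer $E$. The matrix $D=P_VD_\infty P_V$ is supported on $E$, and $D\ge xP_E$ for some $x>0$. The fixed-point equation gives

$$
\operatorname{tr}(\sigma D)=\rho_E\operatorname{tr}(\sigma D)-\operatorname{tr}(\sigma\mathcal R(D)).
$$

Hence $\rho_E=1$ and $\operatorname{tr}(\sigma\mathcal R(xP_E))=0$. By Lemma 1(3) and $(\ast)$, $E$ is a linear mode.

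**Parts (b) and (c).** For $\rho\le1$ we have $\limsup L_i^{1/i}\le\sqrt\rho$. Part (b) follows from $\|D_t\|^{1/t}\to\rho$ and Lemma 2 with $j=t-1$.

In (c), $\|D_j\|$ decays geometrically, so the product in (3) is bounded below. Thus $\|D_t\|\asymp\ell_t$. Since $\ell_{i-k}\le C\rho^{-k}\ell_i$, we get $L_i^2\le C\ell_i$ and

$$
\sum_{i<t-1}L_i\bar\epsilon_{t-1-i}\le C\ell_t^{1/2}\sum_k\rho^{-k/2}\bar\epsilon_k\le C\ell_t^{1/2}.
$$

Now (2) with $j=t-1$ proves (c).

**Part (d).** Here $L_i$ grows at most polynomially and $\bar\epsilon_t$ decays geometrically. By (2) with $j=\lfloor t/2\rfloor$, it suffices to show that $\nu\le r$ and $\|D_t\|\asymp t^{-\vartheta_\nu}$.

For invariant $V$, put $x_t(V)=\|P_VD_tP_V\|$ and $\ell_t(V)=\|P_V\mathcal L^t(I)P_V\|$. If $\ell_t(V)$ decays geometrically, so does $x_t(V)$, and we set $\nu(V)=0$. Otherwise $\ell_t(V)\asymp t^{\nu(V)-1}$ for an integer $\nu(V)\ge1$.

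We first record a comparison. Let $\mathcal L^*(\mu)=\mathbb E[J\mu J^\top]$. Suppose the range of $\mu\ge0$ *generates* $U$, meaning that $U$ is the smallest invariant subspace containing it. The ranges of $\sum_{j<k}\mathcal L^{*j}(\mu)$ increase strictly until they equal $U$. Also $\mathcal L^j(D_t)\le CD_{t+j}\le CD_t$ for $j<r$. Therefore

$$
\sum_{j=0}^{r-1}\operatorname{tr}(\mu\mathcal L^j(D))\asymp\|P_UDP_U\|\quad(D\ge0),\qquad \operatorname{tr}(\mu D_t)\asymp x_t(U). \tag{5}
$$

We prove by induction on $\dim V$ that $\nu(V)\le\dim V$, and that $x_t(V)\asymp t^{-\vartheta_{\nu(V)}}$ when $\nu(V)\ge1$.

If $V$ is the sum of two proper invariant subspaces, then $x_t(V)$ and $\ell_t(V)$ are comparable to the maxima over the two summands, and the claim follows. Otherwise $V$ has a proper invariant subspace $W$ that contains all the others. Let $E=V\cap W^\perp$. Every vector of $V\setminus W$ generates $V$.

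Suppose $\rho_E<1$. Then $\mathcal L^*(\sigma)\le q\sigma+CP_W$ for some $q<1$, so

$$
\operatorname{tr}(\sigma D_{t+1})\le q\operatorname{tr}(\sigma D_t)+Cx_t(W).
$$

The same inequality holds for $\mathcal L^t(I)$ with $\ell_t(W)$. Hence $\nu(V)=\nu(W)$, and $x_t(V)\asymp x_t(W)$ if this index is positive.

It remains to treat $\rho_E=1$. The following identity removes the off-diagonal blocks of $D_t$ from the linear part of the recursion.

**Lemma 3.** In this situation there are $\mu,\tau\ge0$ with $\mathcal L^*(\mu)=\mu+\tau$, such that the range of $\mu$ is a complement of $W$ in $V$ and the range of $\tau$ generates $W$.

*Proof.* See Appendix C. ∎

The sequence $\lambda_t=\operatorname{tr}(\mu\mathcal L^t(I))$ is positive and nondecreasing. By (5), $\lambda_{t+r}-\lambda_t\asymp\ell_t(W)$ and $\sum_{j<r}\lambda_{t+j}\asymp\ell_t(V)$. Hence $\nu(V)=\nu(W)+1$.

Next put

$$
y_t=\operatorname{tr}(\mu D_t)\asymp x_t(V),\qquad a_t=\operatorname{tr}(\tau D_t)\asymp x_t(W),\qquad b_t=\operatorname{tr}\big(\mu\mathcal R(P_VD_tP_V)\big).
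$$

Then $y_{t+1}=y_t+a_t-b_t$. By (3) and part (a), $y_t$ is positive and decreases to zero. This monotonicity and Lemma 1(4) give

$$
a_t\le b_t\le Cy_t^{1+\beta}. \tag{6}
$$

Apply (5) to $uu^\top$ for unit vectors $u\in E$. The constants are uniform by compactness, so $P_ED_tP_E\ge cy_tP_E$. By (6) and Cauchy–Schwarz, the other blocks of $P_VD_tP_V$ are $O(y_t^{1+\beta/2})$. Thus

$$
P_VD_tP_V+Cy_t^{1+\beta/2}I\ge cy_tP_E.
$$

By $(\ast)$, some $\phi u$ with $u\in E$ is not affine along $E$. Adding a vector of $W$ to $u$ preserves this property, so we may take $u$ in the range of $\mu$. Lemma 1 now gives, for large $t$,

$$
b_t\ge cy_t^{1+\beta}-Cy_t^{1+3\beta/2}\ge c'y_t^{1+\beta}. \tag{7}
$$

Let $\vartheta=\vartheta_{\nu(V)}$. If $\nu(W)\ge1$, then $a_t\asymp t^{-(1+\beta)\vartheta}$, and (6) gives $y_t\ge ct^{-\vartheta}$. If $\nu(W)=0$, then $y_{t+1}\ge y_t-Cy_t^{1+\beta}$ shows that $y_t^{-\beta}$ has bounded increments, which gives the same lower bound.

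In both cases $a_t\le Ct^{-(1+\beta)\vartheta}$. Suppose that $y_t\le Mt^{-\vartheta}$ but $y_{t+1}>M(t+1)^{-\vartheta}$, for some $t$ at which (7) holds. Then

$$
M\vartheta t^{-1-\vartheta}\ge y_t-y_{t+1}\ge c'M^{1+\beta}(t+1)^{-(1+\beta)\vartheta}-Ct^{-(1+\beta)\vartheta}.
$$

Since $\beta\vartheta\le1$, this is impossible for large $M$. Hence $y_t\asymp t^{-\vartheta}$, which closes the induction. Taking $V=\mathbb R^r$ proves the theorem. ∎

## III. Application to Convex Optimization

For a convex loss $l(\cdot;y)$ and $\lambda_0\ge0$, consider

$$
\mathcal E(\boldsymbol\omega)=\sum_{i\le n}l(\mathbf x_i^\top\boldsymbol\omega;y_i)+\frac{\lambda_0}2\|\boldsymbol\omega\|_F^2.
$$

Following [1], take a matrix $\mathcal V^\star>0$ and set

$$
f(\gamma;y)=\arg\min_\theta\Big\{l(\theta;y)+\tfrac12(\gamma-\theta)\mathcal V^\star(\gamma-\theta)^\top\Big\}-\gamma.
$$

We consider two classes of losses.

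- The loss is *smooth* if its Hessian is bounded and Lipschitz, uniformly in $y$, and $l'(0;Y)$ has all moments. Cross-entropy is an example.
- The loss is *polyhedral* if it is a maximum of a fixed number of affine functions of $\theta$, with slopes in a fixed finite set. The multi-class hinge loss is an example. For it, one works with $K-1$ scores, after removing their common shift.

**Assumption 2.** The state evolution has a fixed point with $\mathcal C^\star\ne0$ and $I+\alpha\mathcal Q^\star=\lambda_0(\mathcal V^\star)^{-1}$. Either $l$ is smooth, or $l$ is polyhedral and $\mathcal C^\star>0$.

These are the fixed-point equations assumed in [1], where $\rho_{\rm AT}<1$ is proved for smooth losses with $\lambda_0>0$.

**Proposition 2.** Under Assumption 2, $\mathcal L$ is diagonalizable and $\rho_{\rm AT}\le1-\lambda_0/\|\mathcal V^\star\|$.

If $l$ is polyhedral and $\lambda_0=0$, then $\rho=1$. In that case $\delta(t,s)\asymp t^{-2}$ for every start that satisfies Assumption 1 with $\kappa<1$.

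*Proof.* Multiply all variables in (1) on the right by $(\mathcal V^\star)^{1/2}$. This leaves $\mathcal Q^\star$ unchanged and turns $\gamma+f$ into a Euclidean proximal map. Hence $f'=-M$, where $M$ is symmetric, $0\le M\le I$ and $\alpha\mathbb EM=I-\lambda_0(\mathcal V^\star)^{-1}$.

The map $\widetilde{\mathcal L}(D)=\alpha\mathbb E[MDM]$ is self-adjoint, so its restrictions are diagonalizable. Its spectral radius $\rho_{\rm AT}$ is at most $\|\widetilde{\mathcal L}(I)\|\le\|\alpha\mathbb EM\|$.

For a polyhedral loss, fix the set of pieces active at the proximal point. The corresponding inputs form a polyhedral region. On it, the proximal point is the orthogonal projection of $\gamma$ minus an active slope onto the affine space where those pieces agree. So $f$ is $\frac12$-regular and $M^2=M$. When $\lambda_0=0$ this gives $\widetilde{\mathcal L}(I)=I$, hence $\rho=\nu=1$. Finally, $-f$ is a subgradient, so it is bounded and has no linear mode. Apply Theorem 1(d). ∎

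Now let $l$ be smooth and $\lambda_0>0$, and let $\boldsymbol\omega^\star$ minimize $\mathcal E$. State evolution can diverge from an uninformed start even here (Example 3). Restarts repair this.

A *cycle of length $N$* from a point $\mathbf w$ runs (1) with

$$
\mathcal Q_t\equiv\mathcal Q^\star,\qquad \boldsymbol\omega^{(1)}=\mathbf w,\qquad \mathbf f^{(0)}=-l'(\mathbf X\mathbf w;\mathbf y)(\mathcal V^\star)^{-1}.
$$

It returns the minimizer $\mathbf w^+$ of $\mathcal E$ over the linear span of the first $N$ iterates. A cycle costs at most $N$ multiplications by each of $\mathbf X$ and $\mathbf X^\top$, and one $N$-dimensional convex minimization. Apart from the optimization problem itself, it needs only the $K\times K$ matrix $\mathcal V^\star$.

**Theorem 2.** Suppose Assumption 2 holds with a smooth loss and $\lambda_0>0$. Let $\hat{\boldsymbol\omega}_k$ be the result of $k$ cycles started from zero. For every $\varrho\in(\rho_{\rm AT},1)$ and every sufficiently large $N$, there is a constant $C$ such that for each fixed $k$,

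$$
\mathbb P\big(|\hat{\boldsymbol\omega}_k-\boldsymbol\omega^\star|^2\le C\varrho^{kN}\big)\to1\qquad(d\to\infty).
$$

### A. The Proof of Theorem 2

With probability tending to one, $\|\mathbf X\|\le C$ and $|l'(0;\mathbf y)|\le C$. On this event the Hessian of $\mathcal E$ lies between $\lambda_0I$ and $CI$, and $|\boldsymbol\omega^\star|\le C$.

The value $f=f(\gamma;y)$ is characterized by

$$
f\,\mathcal V^\star=-l'(\gamma+f;y). \tag{8}
$$

So in each cycle $\mathbf f^{(1)}=\mathbf f^{(0)}$ and $\boldsymbol\omega^{(2)}=\mathbf w-\nabla\mathcal E(\mathbf w)(\mathcal V^\star)^{-1}$. The cycle therefore does at least as well as a preconditioned gradient step with exact line search, and it reduces $\mathcal E-\min\mathcal E$ by a fixed factor. Any given accuracy $\zeta_0>0$ is reached after a deterministic number $k_0$ of cycles.

**Lemma 4.** Let $\sqrt{\rho_{\rm AT}}<q<1$. Let $\mathbf w=\hat{\boldsymbol\omega}_k$ for a fixed $k$, and put $\zeta=|\mathbf w-\boldsymbol\omega^\star|$. For large $N$, on the event $\zeta\le1$,

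$$
|\mathbf w^+-\boldsymbol\omega^\star|\le CNq^N\zeta+C_N\zeta^{3/2}+o_{\mathbb P}(1).
$$

Here $C$ does not depend on $N$ or $k$, and $C_N$ does not depend on $k$.

*Proof.* See Appendix E. ∎

Choose $q^2<\varrho$, then $N$ large, then $\zeta_0$ small. For $\zeta\le\zeta_0$ the first two terms sum to at most $\frac12\varrho^{N/2}\zeta$. By induction, $|\hat{\boldsymbol\omega}_k-\boldsymbol\omega^\star|\le\zeta_0\varrho^{(k-k_0)N/2}$ with probability tending to one, for each $k\ge k_0$. The first $k_0$ cycles are absorbed in the constant. ∎

## IV. Solvable Examples

**Example 1 (Every index occurs).** Let $Y_1,\dots,Y_K$ be independent uniform phases, independent of $G_0$. For $a>0$ set

$$
\sqrt\alpha\,f_j(\gamma;y)=\sqrt2\cos(a\gamma_j+\gamma_{j-1}+y_j),\qquad\gamma_0=0.
$$

From every start, state evolution reaches $(\mathcal B^\star,\mathcal C^\star)=(0,I)$ in one step. For diagonal $D$, the matrix $\mathcal L(D)$ is diagonal with entries $a^2D_{jj}+D_{j-1,j-1}$, where $D_{00}=0$. So $\rho_{\rm AT}=a^2$ and $\nu=K$. For any $\mathcal C_1>0$, Theorem 1 gives

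$$
\delta(t,s)\asymp t^{K-1}a^{2t}\quad(a<1),\qquad \delta(t,s)\asymp t^{-2^{1-K}}\quad(a=1).
$$

In contrast, take $K=1$ and $\sqrt\alpha f(\gamma;y)=y\gamma$, with $Y$ an independent fair sign. This also has $\rho_{\rm AT}=1$, but it has a linear mode and does not converge.

**Example 2 (Least absolute deviations).** Let $K=K_0=1$, $\alpha>1$, $\lambda_0=0$ and $l=|y-\theta|$. Let $Y=G_0+W$ with independent standard Gaussian noise $W$. Choose $b$ with $\mathbb P(|W|<b)=1/\alpha$. The Gaussian Poincaré inequality, which is strict for non-affine functions, gives $v=\alpha\mathbb E\min(W^2,b^2)<1$. Assumption 2 then holds with

$$
\mathcal B^\star=1,\qquad \mathcal C^\star=\frac v{1-v},\qquad \frac1{\mathcal V^\star}=b\sqrt{1+\mathcal C^\star}.
$$

So this problem lies on the AT line for every $\alpha>1$.

**Example 3 (Why restarts are used).** Let $K=K_0=1$, $Y=G_0$ and $\alpha=25$. Choose $b>2$ with $\mathbb P(|Y|>b)=1/25$. Take $l=\frac12(\theta-y)^2\mathbf 1_{\{|y|>b\}}$ and $\lambda_0=\frac12$. Then $\mathcal V^\star=1$ and $\rho_{\rm AT}=\frac14$. However, $\mathcal B_t\mapsto\mathcal B_{t+1}$ is affine with slope

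$$
-\tfrac12\,\mathbb E\big[Y^2-1\,\big|\,|Y|>b\big]<-\tfrac32 .
$$

State evolution diverges from every $\mathcal B_1\ne\mathcal B^\star$, while Theorem 2 applies.

## V. Conclusion

Under Assumption 1, AMP with non-separable functions converges exactly when $\rho\le1$ and no linear mode is present. For regular nonlinearities, one Jordan index determines both the polynomial correction below the AT line and the critical exponent on it. For smooth ridge-regularized convex losses, restarts approach the AT rate without access to the signal. As in [1], we have assumed that a state-evolution fixed point exists and that the design is Gaussian.

## Appendix A. Proof of Lemma 1

Let $A_ku\in L^2(Z)\otimes(\mathbb R^r)^{\otimes k}$ be the normalized Hermite coefficient of degree $k$ of $\phi u$. Mehler's formula reads $\mathcal T(P)=\sum_kA_k^*P^{\otimes k}A_k$, and $\sum_kk\operatorname{tr}(A_k^*A_k)=\mathbb E\|J\|_F^2<\infty$. If $D_{(i)}$ denotes $D$ acting on the $i$-th tensor factor, then

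$$
\Phi(D)=\sum_{k\ge1}A_k^*\Big(I-\prod_{i\le k}(I-D_{(i)})\Big)A_k,\qquad
\mathcal L(D)=\sum_{k\ge1}A_k^*\Big(\sum_{i\le k}D_{(i)}\Big)A_k. \tag{9}
$$

The $D_{(i)}$ commute, so scalar inequalities apply to them. The argument below does not use the normalization $\mathcal T(I)=I$.

*Part 1.* The derivative of the first bracket in a direction $H\ge0$ is $\sum_iH_{(i)}\prod_{j\ne i}(I-D_{(j)})$. It lies between $0$ and $\sum_iH_{(i)}$, which proves both monotonicity claims and the bound $\Phi\le\mathcal L$. The remaining claim follows from the convexity of $a\mapsto\prod_i(1-ad_i)$ on $[0,1]$, for $d_i\in[0,1]$.

*Part 2.* Let $x=\|D\|>0$ and $w_k=(1-(1-x)^k)/(kx)\in[1/k,1]$. For $d_i\in[0,x]$, the arithmetic–geometric mean inequality and concavity give

$$
1-\prod_i(1-d_i)\ge w_k\sum_id_i.
$$

Hence $\Phi(D)\ge\sum_kw_k\mathbb E[J_k^\top DJ_k]$, where $J_k$ is the Jacobian of the degree-$k$ part of $\phi$.

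Let $\Sigma_k$ be the second-moment matrix of the vectorization of $J_k$, and let $\Sigma=\sum_k\Sigma_k$. Then $u^\top\mathbb E[J_k^\top DJ_k]u=\operatorname{tr}(\Sigma_k(uu^\top\otimes D))$, so it suffices to compare $\sum w_k\Sigma_k$ with $\Sigma$.

The matrices $\sum\Sigma_k/k$ and $\Sigma$ have the same kernel. Hence $\sum w_k\Sigma_k\ge c\Sigma$ for some $c\in(0,1)$. The matrix $\sum(1-w_k)\Sigma_k$ has range inside that of $\Sigma$, and its trace is $\operatorname{tr}\mathcal R(xI)/x$. We may therefore take

$$
\eta(x)=\min\{1-c,\ C\operatorname{tr}\mathcal R(xI)/x\},
$$

which tends to zero by dominated convergence.

*Parts 3 and 4.* Let $\pi_j$ be the squared norm of the part of $\phi u$ of Hermite degree $j$ in $gP_E$. Let $G^x$ be standard Gaussian with cross-covariance $I-xP_E$ with $G$. By (9) and Mehler's formula,

$$
\frac{d}{dx}u^\top\mathcal R(xP_E)u=\sum_{j\ge2}j\big(1-(1-x)^{j-1}\big)\pi_j=\tfrac12\mathbb E\big\|P_E(\phi'(G)-\phi'(G^x))u\big\|^2. \tag{10}
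$$

This expression is nondecreasing in $x$. If $\phi u$ is not affine along $E$, it is at least $cx$. That proves part 3 and the lower bound for $\beta=1$.

For $\beta=\frac12$, $\phi'$ takes finitely many values. So (10) is comparable to the probability $p(\varphi)$ that $P_E\phi'(G)u\ne P_E\phi'(G^x)u$, where $\cos\varphi=1-x$. Rotate $GP_E$ into an independent copy in $k$ equal steps. A union bound gives $kp(\pi/2k)\ge p(\pi/2)>0$. By monotonicity, (10) is at least $c\sqrt x$.

For the upper bounds, take $E=\mathbb R^r$. Then (10) is at most $Cx^\beta\|u\|^2$. For $\beta=1$ this follows because $\phi'$ is Lipschitz. For $\beta=\frac12$, it follows because any hyperplane separates $G$ from $G^x$ with probability at most $C\sqrt x$. Hence $\eta(x)\le Cx^\beta$.

Finally, (9) shows that $\frac d{dh}\mathcal R(D+hI)$ is at most $\frac d{dx}\mathcal R(xI)$ evaluated at $x=\|D\|+h$. Integrating gives the last claim. ∎

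## Appendix B. Proof of Lemma 2

In case (i), induction gives $\mathbb E[\Psi_t^\top\Psi_s]=S^\top(I-D_t)S$ for $s>t$. Hence $\delta(t,s)=2\operatorname{tr}(S^\top D_tS)$, and the lemma follows.

In case (ii), change coordinates so that $\mathcal C^\star=S=I$. Since

$$
\|\mathcal B_t-\mathcal B_s\|+\|\mathcal C_t-\mathcal C_s\|\le C\delta(t,s)^{1/2},
$$

letting $s\to\infty$ gives $\delta_t\ge c\epsilon_t^2$.

### A. The lower bound

For $0\le\Sigma\le\mathcal C_t$, let $\xi$ and $\xi'$ be centred Gaussian vectors with covariances $\Sigma/2$ and $\mathcal C_t-\Sigma/2$, independent of each other and of $Z$. Put $H_t=G_0\mathcal B_t+\xi'$ and

$$
\Phi_t(\Sigma)=\tfrac\alpha2\,\mathbb E[\Delta^\top\Delta],\qquad \Delta=f(H_t+\xi;Y)-f(H_t-\xi;Y).
$$

This is $\alpha$ times the mean conditional covariance of $f(\Gamma_t;Y)$ when only an independent summand of $\Psi_t$ with covariance $\Sigma$ is unobserved. It is monotone in $\Sigma$. At the fixed point the same formula gives $\Phi$.

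We claim that whenever $\Sigma\le\mathcal C_t$ and $\Sigma\le I$,

$$
\Phi_t(\Sigma)\ge a_t\Phi(\Sigma),\qquad\text{with } a_t\in(0,1]\text{ and } a_t\ge1-C\epsilon_t. \tag{11}
$$

Let $\mathcal K$ be the smallest linear space of matrices that contains $f'(\Gamma^\star;Y)$ almost surely. By equivalence of laws, each $\Gamma_t$ gives the same space. Take a basis $(F_i)$ of $\mathcal K$ and put $\mathcal N(\Sigma)=\sum_iF_i^\top\Sigma F_i$. The comparison of second-moment matrices in Appendix A gives $\Phi\asymp\mathcal N$. Applied at time $t$, it also gives $\Phi_t\ge c_t\mathcal N$ with $c_t>0$.

For almost every $y$ and all $h,\xi$, we have $f(h+\xi;y)-f(h-\xi;y)=\xi F$ for some $F\in\mathcal K$ with $\|F\|\le C$. To see this, mollify $f$, integrate along the segment, and pass to the limit. Consequently,

$$
\mathbb E[(\Delta u)^2\mid H_t,Y]\le Cu^\top\mathcal N(\Sigma)u.
$$

Since $I-\Sigma/2\ge I/2$, the law of $(H_t,Y)$ is within $C\epsilon_t$ in total variation of its value at the fixed point. Hence $\Phi_t\ge\Phi-C\epsilon_t\mathcal N$, which proves (11).

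Fix $k\ge1$ and let $\Sigma_t$ be the conditional covariance of $\Psi_t$ given $\Psi_{t+k}$. Then $\Sigma_1=\mathcal C_1$, and

$$
u^\top\Sigma_{t+1}u=\alpha\min_v\mathbb E\big(f(\Gamma_t;Y)u-f(\Gamma_{t+k};Y)v\big)^2\ge u^\top\Phi_t(\Sigma_t)u.
$$

Choose $p_1\in(0,1]$ with $\mathcal C_1\ge p_1I$, and put $p_{t+1}=a_tp_t$. If $\Sigma_t\ge p_tD_t$, then (11) and Lemma 1(1) give

$$
\Sigma_{t+1}\ge a_t\Phi(p_tD_t)\ge p_{t+1}D_{t+1}.
$$

Since $\sum\epsilon_t<\infty$, we have $\inf p_t>0$. Therefore $\delta(t,t+k)\ge\operatorname{tr}\Sigma_t\ge c\|D_t\|$.

### B. The upper bound

Let $\mathcal H$ be an infinite-dimensional separable Gaussian Hilbert space independent of $Z$. Let $U$ be a linear isometry from $L^2(\sigma(Z,\mathcal H))$ into $\mathcal H$ whose range has infinite codimension. State evolution is realized by taking $\Psi_1$ orthogonal to that range and setting $\Psi_{t+1}=\sqrt\alpha\,Uf(\Gamma_t;Y)$, entry by entry.

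The map $F(g)=U\phi(g)$ sends standard Gaussian vectors in $\mathcal H^r$ to standard Gaussian vectors. We claim that for any two such vectors,

$$
\|F^jg-F^jg'\|_{L^2}\le C\|D_{j+1}\|^{1/2},\qquad \|F^jg-F^jg'\|_{L^2}\le CL_j\|g-g'\|_{L^2}. \tag{12}
$$

For independent $g,g'$ the squared distance is $2\operatorname{tr}D_{j+1}$. Comparing both vectors with a third, independent one proves the first bound.

For the second, view $g,g'$ as orthonormal $r$-frames in a subspace of dimension $2r+1$. These frames form a compact connected manifold, so $g$ and $g'$ are joined by a smooth path $g_x$ of length at most $C\|g-g'\|_{L^2}$. Put

$$
A=\mathbb E[g_x^\top\dot g_x],\qquad M=\mathbb E[\dot g_x^\top\dot g_x].
$$

Then $\dot g_x=g_xA+w$, where $w$ is independent of $(Z,g_x)$ and has covariance at most $M$. By dominated convergence, the image path has $L^2$-derivative $U(\dot g_x\phi'(g_x))$. Its matrices therefore satisfy

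$$
A_{\rm new}=\mathcal L(A),\qquad M_{\rm new}\le\mathcal L(M)+C\|A\|^2I.
$$

The first identity follows by differentiating Mehler's formula at $P=I$. Iterating, and using $\|A\|^2\le\|M\|$, shows that $F^j$ multiplies the speed of the path by at most $CL_j$. This proves (12).

The vectors $g_t=\Psi_t\mathcal C_t^{-1/2}$ are standard, and

$$
\|\Gamma_t-G_0\mathcal B^\star-g_t\|_{L^2}\le C\epsilon_t,\qquad \|g_{t+1}-Fg_t\|_{L^2}\le C\bar\epsilon_t.
$$

Telescoping with the second bound in (12) gives

$$
\|g_t-F^jg_{t-j}\|_{L^2}\le C\sum_{i<j}L_i\bar\epsilon_{t-1-i}.
$$

The same bound holds for $\|g_s-F^jg_{s-j}\|_{L^2}$. The first bound in (12) completes the proof. ∎

## Appendix C. Proof of Lemma 3

Write $J_W=J|_W$ and $B=P_WJ|_E$, and take $\sigma$ from (4). We first show that the map

$$
H\mapsto H\sigma-\mathbb E[J_WH\sigma J_E^\top],
$$

acting on linear maps $H:E\to W$, is injective. The argument adapts the equality case for mixed transfer operators of matrix product states [14].

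Suppose $H\ne0$ is in the kernel. In a maximal chain of invariant subspaces of $W$, take the first member that contains the range of $H$, and let $E_1$ be its layer. Then $H_1=P_{E_1}H$ is nonzero and satisfies $H_1\sigma=\mathbb E[J_{E_1}H_1\sigma J_E^\top]$. Take $\Lambda$ from (4) for $E_1$. Expanding the square gives

$$
\mathbb E\big\|\Lambda^{1/2}(J_{E_1}H_1-H_1J_E)\sigma^{1/2}\big\|_F^2=(\rho_{E_1}+1-2)\operatorname{tr}(\Lambda H_1\sigma H_1^\top)\le0.
$$

So $J_{E_1}H_1=H_1J_E$ almost surely. The kernel of $H_1$ is then $J_E$-invariant, hence zero, and $J_E=H_1^+J_{E_1}H_1$. The right side depends only on $(Z,GP_W)$. Thus $\phi u$ is affine along $E$ for all $u\in E$. By $(\ast)$, $E$ is a linear mode, a contradiction.

We may therefore choose $H$ with $H\sigma-\mathbb E[J_WH\sigma J_E^\top]=\mathbb E[B\sigma J_E^\top]$. Define $\iota:E\to V$ by $\iota u=u+Hu$, and put $B'=B+J_WH-HJ_E$. Then

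$$
J\iota=\iota J_E+B',\qquad \mathbb E[B'\sigma J_E^\top]=0.
$$

Hence $\mu=\iota\sigma\iota^\top$ and $\tau=\mathbb E[B'\sigma B'^\top]$ satisfy $\mathcal L^*(\mu)=\mu+\tau$.

Let $W'\subset W$ be generated by the range of $\tau$. Almost surely $B'E\subset W'$, so $W'+\iota E$ is invariant. It is not contained in $W$, so it equals $V$. Therefore $W'=W$. ∎

## Appendix D. Proof of Proposition 1

We use Gaussian conditioning as in [1], [2], [15], in a form that also serves Appendix E.

### A. A representation for adaptive multiplications

Consider a procedure that knows $(\mathbf r_0,\mathbf g_0,\mathbf y)$ and independent randomness. Suppose it multiplies a fixed number of adaptively chosen vectors by $\mathbf X$ or $\mathbf X^\top$, in a fixed order.

Orthonormalize these vectors for $\langle\cdot,\cdot\rangle$, inserting an arbitrary new direction when a vector is dependent on earlier ones. This gives right vectors $\mathbf v_a$, beginning with the columns of $\mathbf r_0$, and left vectors $\mathbf u_b$. Their spans are denoted by $\mathbb V$ and $\mathbb U$.

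Given the past, $\mathbf X^\circ=P_{\mathbb U^\perp}\mathbf XP_{\mathbb V^\perp}$ is a compressed independent copy of $\mathbf X$. A new multiplication reveals $\mathbf X^\circ\mathbf v_a$ or $\alpha^{-1/2}\mathbf X^{\circ\top}\mathbf u_b$, which is standard Gaussian on a subspace of bounded codimension. Complete it with fresh noise to a standard Gaussian vector $\mathbf g_a$ or $\mathbf z_b$, independent of the past. The first vectors $\mathbf g_a$ are the columns of $\mathbf g_0$.

Summing the successive changes of $\mathbf X^\circ$ gives, in spectral norm,

$$
\mathbf X=\frac1d\sum_a\mathbf g_a\mathbf v_a^\top+\frac{\sqrt\alpha}n\sum_b\mathbf u_b\mathbf z_b^\top+\mathbf X^\circ+\mathcal O(d^{-1/2}).
$$

Define $\mathsf G=\sum_a\mathbf g_a\langle\mathbf v_a,\cdot\rangle$ and $\mathsf Z=\sum_b\mathbf z_b\langle\mathbf u_b,\cdot\rangle$, with adjoints taken for $\langle\cdot,\cdot\rangle$. Write $\approx$ for equality up to $\mathcal O(d^{-1/2})$ in the normalized norms. Then

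$$
\mathbf X\approx\mathsf G+\alpha^{-1/2}\mathsf Z^*\ \text{ on }\mathbb V,\qquad
\mathbf X^\top\approx\alpha\mathsf G^*+\sqrt\alpha\,\mathsf Z\ \text{ on }\mathbb U. \tag{13}
$$

Also $\mathsf G^*\mathsf G\approx P_{\mathbb V}$ and $\mathsf Z^*\mathsf Z\approx P_{\mathbb U}$. Moreover $\mathsf Z^*\mathbf w\approx0$ for any $\mathbf w$ with $|\mathbf w|=\mathcal O(1)$ that is known at the start.

Let $\mathbf v$ and $\mathbf g$ collect the $\mathbf v_a$ and $\mathbf g_a$ other than the columns of $\mathbf r_0$ and $\mathbf g_0$. The rows of $(\mathbf y,\mathbf g_0,\mathbf g)$ are i.i.d. Let $h_c$ be functions of one row, indexed by $c$ in a fixed bounded box. Suppose $|h_c|$ and the Lipschitz constant in $c$ are bounded by a variable with all moments. The Marcinkiewicz–Zygmund inequality and Kolmogorov's continuity theorem give

$$
\sup_c\Big|\frac1n\sum_ih_c(\text{row }i)-\mathbb Eh_c\Big|=\mathcal O(d^{-1/2}). \tag{14}
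$$

In particular, $c$ may be chosen depending on the data.

### B. The induction

Put $S_t=S$ in case (i) and $S_t=\sqrt{\mathcal C_t}$ in case (ii). Let $\phi_t(g)=\sqrt\alpha f(G_0\mathcal B_t+gS_t;Y)S_{t+1}^+$. Write $\mathbf u\sqrt{\mathcal C_1}=\boldsymbol\psi_1S_1$ with $\boldsymbol\psi_1$ standard Gaussian.

We construct matrices $o_t$ with orthonormal columns such that, with $\boldsymbol\psi_{t+1}=\mathsf Z\phi_t(\mathbf go_t)$,

$$
\boldsymbol\omega^{(t)}\approx\mathbf r_0\mathcal B_t+\boldsymbol\psi_tS_t,\qquad
\boldsymbol\psi_t\approx\mathbf vo_t,\qquad
\boldsymbol\gamma^{(t)}\approx\mathbf g_0\mathcal B_t+\mathbf go_tS_t. \tag{15}
$$

Suppose the first relation holds at time $t$ and all three hold earlier. Then $\langle\boldsymbol\psi_t,\boldsymbol\psi_t\rangle\approx I$ by (14), $\langle\mathbf r_0,\boldsymbol\psi_t\rangle\approx0$, and $\boldsymbol\psi_t\approx P_{\mathbb V}\boldsymbol\psi_t$. The polar factor $o_t$ of $\langle\mathbf v,\boldsymbol\psi_t\rangle$ gives the second relation.

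Since $\mathsf Z^*\boldsymbol\omega^{(t)}\approx\sqrt\alpha\,\mathbf f^{(t-1)}$, equation (13) gives the third. By (14) and Gaussian integration by parts,

$$
\mathsf G^*\mathbf f^{(t)}\approx\mathbf r_0\mathbb E[G_0^\top f(\Gamma_t;Y)]+\mathbf vo_tS_t\mathcal Q_t.
$$

Substituting this into (13) and (1) gives the first relation at time $t+1$.

Finally, $o_1^\top o_s\approx0$ for $s>1$, and

$$
o_{t+1}^\top o_{s+1}\approx\mathbb E[\phi_t(G)^\top\phi_s(G')],
$$

where the right side is evaluated at cross-covariance $o_t^\top o_s$. By the Hermite expansion, it is Lipschitz in the cross-covariance. Hence $S_t^\top o_t^\top o_sS_s\approx\mathbb E[\Psi_t^\top\Psi_s]$ by induction. The proposition follows from (15). ∎

## Appendix E. Proof of Lemma 4

We show that only a bounded number of error modes can decay more slowly than $q^j$, up to a linear factor. We then cancel them with a polynomial, as in minimal polynomial extrapolation [16].

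Use the coordinates from the proof of Proposition 2. Now $f'=-M$ is Lipschitz and $0\le M\le(1-c)I$. After the cycle, run the stationary AMP for $T$ steps, and apply Appendix D to all multiplications together.

Write $o(1)$ for a term that tends to zero in probability as $d\to\infty$ and then $T\to\infty$, and write $\doteq$ for equality up to such a term. No constant below depends on $T$. The lemma does not involve $T$, so it suffices to prove it with this $o(1)$.

**Step 1: the error equations.** With $o_T$ from (15), put

$$
\mathbf s=[\mathbf r_0,\mathbf vo_T],\qquad \bar{\boldsymbol\omega}=\mathbf r_0\mathcal B^\star+\mathbf vo_TS,\qquad \bar{\boldsymbol\gamma}=\mathsf G\bar{\boldsymbol\omega},\qquad \bar{\mathbf f}=f(\bar{\boldsymbol\gamma};\mathbf y),\qquad \boldsymbol\phi=\phi(\mathbf go_T).
$$

By Theorem 1 and (15), the barred triple is a fixed point of (1) up to $o(1)$, and $\mathsf Z^*\mathbf s\doteq[0,\boldsymbol\phi]$. By (8), $\nabla\mathcal E(\bar{\boldsymbol\omega})\doteq0$. Strong convexity gives $\bar{\boldsymbol\omega}\doteq\boldsymbol\omega^\star$.

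Let $\mathbf x_j,\mathbf p_j,\mathbf h_j$ be the differences between the cycle's $\boldsymbol\omega^{(j)},\boldsymbol\gamma^{(j)},\mathbf f^{(j)}$ and their barred values. Put $\mathbf e_j=\mathbf x_j-\sqrt\alpha\,\mathsf Z\mathbf h_{j-1}$. By (8) and the Lipschitz property, all four have norm at most $C^j\zeta+o(1)$. Equation (13) gives

$$
\mathbf p_j\doteq\mathsf G\mathbf x_j+\alpha^{-1/2}\mathsf Z^*\mathbf e_j,\qquad
\mathbf e_{j+1}\doteq\alpha\mathsf G^*\mathbf h_j-\alpha\mathbf x_j\mathcal Q^\star. \tag{16}
$$

Let $\perp$ denote projection away from the columns of $\mathbf s$, and put $\xi_j=(\langle\mathbf s,\mathbf x_j\rangle,\langle\mathbf s,\mathbf e_j\rangle)$. Then

$$
\mathbf p_j\doteq\mathbf a_j+\mathsf G\mathbf x_j^\perp+\alpha^{-1/2}\mathsf Z^*\mathbf e_j^\perp,\qquad
\mathbf a_j=(\mathsf G\mathbf s)\langle\mathbf s,\mathbf x_j\rangle+\alpha^{-1/2}[0,\boldsymbol\phi]\langle\mathbf s,\mathbf e_j\rangle.
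$$

Write $\mathbf b\bar J$ for the matrix obtained by multiplying row $i$ of $\mathbf b$ by $f'(\bar\gamma_i;y_i)$. Put $\mathsf T\mathbf z=\sqrt\alpha(\mathsf G\mathbf z)\bar J$.

Suppose the columns of $\mathbf z$ lie in $\mathbb V$ and $\mathbf z=\mathbf z^\perp$. Then $\mathsf G\mathbf z=\mathbf gc$ with $c^\top o_T=0$. In the expectations in (14), a row of $\mathbf gc$ is therefore a centred Gaussian independent of the corresponding row of $(\mathbf y,\mathsf G\mathbf s)$. Uniformly over such $\mathbf z$ with $|\mathbf z|\le1$, we obtain

$$
\langle\mathsf T\mathbf z,\mathsf T\mathbf z\rangle\doteq\widetilde{\mathcal L}(\langle\mathbf z,\mathbf z\rangle),\quad
\mathsf G^*\mathsf T\mathbf z\doteq\sqrt\alpha\,\mathbf z\mathcal Q^\star,\quad
\langle\boldsymbol\phi,\mathsf T\mathbf z\rangle\doteq0,\quad
\langle\mathsf G\mathbf z,\mathbf a_j\bar J\rangle\doteq0. \tag{17}
$$

Equation (14) also shows that, with probability tending to one, the empirical $L^4$ norm of $\mathsf G\mathbf z$ is at most $C|\mathbf z|$ for every $\mathbf z$. Likewise, that of $\mathbf a_j$ is at most $C\|\xi_j\|$.

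Write $\mathbf h_j=\mathbf p_j\bar J+\boldsymbol\eta_j$. Each row of $\boldsymbol\eta_j$ has norm at most $C\min(\|p\|,\|p\|^2)$, where $p$ is the corresponding row of $\mathbf p_j$. This minimum is at most $\|p\|^{3/2}$. It is also at most $C(\|p'\|^2+\|p''\|)$ whenever $p=p'+p''$. Hölder's inequality and the $L^4$ bounds give

$$
|\mathsf G^*\boldsymbol\eta_j|\le C_N\zeta^{3/2}+o(1),\qquad
|\boldsymbol\eta_j|\le C_N\zeta^2+C|\mathbf e_j^\perp|+o(1). \tag{18}
$$

**Step 2: decay of $\mathbf e_j^\perp$.** Let $H=\sum_{i\ge0}q^{-2i}\widetilde{\mathcal L}^i(I)$, so that $\widetilde{\mathcal L}(H)\le q^2H$. Put $|\mathbf z|_H^2=\operatorname{tr}(H\langle\mathbf z,\mathbf z\rangle)$. By (17) and the self-adjointness of $\widetilde{\mathcal L}$, we have $|\mathsf T\mathbf z|_H\le q|\mathbf z|_H+o(1)$.

By (16)–(18), up to an error $C_N\zeta^{3/2}+o(1)$,

$$
\mathbf e_{j+1}^\perp=\sqrt\alpha\,\big[\mathsf G^*\big((\mathsf Z^*\mathbf e_j^\perp)\bar J\big)\big]^\perp.
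$$

Since $f'$ is symmetric, the right side is the adjoint of $\mathbf z\mapsto\mathsf Z\mathsf T\mathbf z^\perp$ applied to $\mathbf e_j^\perp$. This adjoint contracts the dual norm $|\cdot|_{H^{-1}}$ by $q+o(1)$.

Let $O_j$ denote any term of norm at most $Cq^j\zeta+C_N\zeta^{3/2}+o(1)$. We have shown that $\mathbf e_j^\perp=O_j$. By (18), $\boldsymbol\eta_j=O_j$ as well, so

$$
\mathbf h_j=\mathbf a_j\bar J+\alpha^{-1/2}\mathsf T\mathbf x_j^\perp+O_j. \tag{19}
$$

**Step 3: cancelling the remaining modes.** From (16), (17) and (19),

$$
\begin{aligned}
\langle\mathbf s,\mathbf e_{j+1}\rangle&=\alpha\langle\mathsf G\mathbf s,\mathbf a_j\bar J\rangle-\alpha\langle\mathbf s,\mathbf x_j\rangle\mathcal Q^\star+O_j,\\
\langle\mathbf s,\mathbf x_{j+1}\rangle&=\langle\mathbf s,\mathbf e_{j+1}\rangle+\sqrt\alpha\,\langle[0,\boldsymbol\phi],\mathbf a_j\bar J\rangle+O_j.
\end{aligned}
$$

By (14), this reads $\xi_{j+1}=\mathcal M\xi_j+O_j$ for a deterministic matrix $\mathcal M$ that does not depend on $N$, $k$ or $T$. Let $\chi$ be its characteristic polynomial.

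For a polynomial $\pi(z)=\sum_i\pi_iz^i$, write $[\pi\mathbf x]_j=\sum_i\pi_i\mathbf x_{j+i}$, and similarly for other sequences. We consider indices $j\le N-\deg\chi$.

By Cayley–Hamilton, $[\chi\xi]_j=O_j$. Hence $[\chi\mathbf a]_j$ and $[\chi\mathbf e]_j$ are $O_j$. Then (19) gives

$$
[\chi\mathbf x]_{j+1}=\mathsf Z\mathsf T[\chi\mathbf x]_j^\perp+O_j.
$$

Contraction in $|\cdot|_H$ shows that $[\chi\mathbf x]_j$ and $[\chi\mathbf h]_j$ are $jO_j$.

**Step 4: removing roots at one.** Suppose this last conclusion holds for a divisor $(z-1)\pi(z)$ of $\chi$. We show that it holds for $\pi$. The case $j=1$ follows from the bound in Step 1.

For $j\ge2$, apply $\pi$ to the equations

$$
\mathbf h_j=(\mathbf X\mathbf x_j-\mathbf h_{j-1})\bar J+O_j,\qquad \mathbf x_{j+1}\doteq\mathbf X^\top\mathbf h_j-\alpha\mathbf x_j\mathcal Q^\star.
$$

Consecutive terms of the resulting sequences differ by $jO_j$. So $\mathbf x=[\pi\mathbf x]_j$ and $\mathbf h=[\pi\mathbf h]_j$ satisfy

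$$
\mathbf h=-(\mathbf X\mathbf x)M(I-M)^{-1}+jO_j,\qquad \lambda_0\mathbf x(\mathcal V^\star)^{-1}=\mathbf X^\top\mathbf h+jO_j,
$$

where $M=-\bar J$ acts row by row. Substitute the first equation into the second and take the inner product with $\mathbf x$. Since $M(I-M)^{-1}\ge0$ and $\lambda_0>0$, we get $\mathbf x=jO_j$, and then $\mathbf h=jO_j$.

Removing all factors $z-1$ from $\chi$ leaves a polynomial $\chi_0$ with $\chi_0(1)\ne0$. For $j=N-\deg\chi$, the point $[\chi_0\boldsymbol\omega]_j/\chi_0(1)$ lies in the span of the cycle's iterates. Its distance from $\boldsymbol\omega^\star$ is at most

$$
CNq^N\zeta+C_N\zeta^{3/2}+o(1).
$$

The point $\mathbf w^+$ has no larger objective value. The two-sided Hessian bound therefore gives the same estimate for $\mathbf w^+$, up to a constant factor. ∎
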